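\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\A{\mathcal{A}}

\begin{document}

\title{The Jigsaw Structure of Low-Rank Rearrangements of a Generic Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A generic rank-deficient matrix is determined by the unordered list of its entries, up to reordering rows and columns and transposing. We describe the low-rank fits that are possible when its rank $r$ is overestimated, or when the list is incomplete or corrupted. If a rearrangement of the entries has rank less than $(K+1)r$, then after deleting $O(K^2r+K^4)$ rows and columns it is tiled by $2^{O(\sqrt K)}$ submatrices of the original matrix or its transpose. A quasi-polynomial bound on the number of tiles is equivalent to the log-rank conjecture. We also prove a structure theorem for all matrices of rank at most $r$ that share only some entries with the original. It implies that $O(rn)$ unlabeled entries of a generic $n\times n$ matrix of rank $r$, sampled on a regular expander, determine a submatrix containing all but a small fraction of the rows and columns. This holds even if an adversary replaces a small constant fraction of the values.
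\end{abstract}
\begin{IEEEkeywords}
Unlabeled Sensing, Unlabeled Matrix Completion, Determinantal Varieties, Log-Rank Conjecture
\end{IEEEkeywords}}

\maketitle

\section{Introduction}

Unlabeled sensing, introduced by Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV}, asks for a point of a known subspace, given some of its coordinates in unknown order. Yao, Peng and Tsakiris \cite{YPT} treated an unknown subspace, observed through a matrix of rank $r$ whose columns have each been permuted. Tsakiris \cite{Tsa} then allowed an arbitrary permutation of all the entries. He proved that for a generic rank-deficient matrix every such permutation raises the rank, except for reorderings of rows and columns and transposition.

That theorem certifies a fit under two exact conditions: the fit has rank $r$, and it uses all the true entries. In applications such as record linkage and data re-identification \cite{YPT}, neither can be taken for granted. The theorem says nothing about an arrangement of rank $r+1$, or about a matrix of rank $r$ that accounts for $99\%$ of the data. Could such a fit be unrelated to the true matrix?

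We answer this with two kinds of inverse theorem for a generic matrix $X$ of rank $r$. The first kind concerns an overestimated rank. A rearrangement of rank less than $(K+1)r$ is, outside $O(K^2r+K^4)$ rows and columns, a jigsaw puzzle whose pieces are submatrices of $X$ or $X^\top$. We determine the worst-case number of pieces in terms of the extremal function of the log-rank conjecture, up to a shift of $K$ by one. For sufficiently large arrays and rank $r+s<2r$, a single piece remains after deleting $2s$ rows and columns in total, which is optimal.

The second kind concerns a matrix $Y$ that contains only some entries of $X$, at unknown positions, and is otherwise arbitrary. If $\rank Y\le r$, then the shared entries lie in disjoint common submatrices of $X$ and $Y$, with a controlled set of exceptions. This gives recovery of most of $X$ from an order-optimal number of unlabeled samples on a regular expander, with a small constant fraction of adversarial errors. All results concern identifiability in exact arithmetic. We give no efficient algorithm.

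The closest work on the growth of the rank is that of Tang, Chang, Ye and Zha \cite{TCYZ}, who bound it when blocks of columns undergo row permutations. There the block structure is assumed, whereas here it is the conclusion. Classical preserver theorems such as \cite{MM} concern maps that do not increase the rank. For distances between points, unlabeled recovery was proved by Boutin and Kemper \cite{BK} for complete data and by Gortler, Theran and Thurston \cite{GTT} for globally rigid graphs; see also \cite{Gar}. Section 7.3 of \cite{GTT} asks about the analogous problem for matrix completion. These results require the fit to match all the data. Work on completion with corrupted entries, such as \cite{CJSC}, assumes that the positions are known.

Three ingredients of our proofs have precedents. Expanding a Schur complement and keeping its lowest-order term is the method of \cite{EGOW}. The sampling in the proof of Theorem \ref{thm:labels} is modeled on the argument of Katz and Trevisan \cite{KT} for locally decodable codes. Lemma \ref{lem:labeled} uses random orderings of vertices, as in \cite{Vil}, and adjacent vertices whose deletion lowers the dimension by exactly $2r$, as in \cite{GJJV}.

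\S\ref{sec:prelim} recalls the earlier results that we need, \S\ref{sec:main} states ours, and \S\ref{sec:proofs} proves them. The Appendix lists the facts from algebra that are used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Recovery From Permutations}

Let $1\le r\le\min\{m,n\}$. A property holds for a \emph{generic} real $m\times n$ matrix of rank $r$ if it holds on a non-empty Zariski open subset of the variety of matrices of rank at most $r$. The open set may depend on the sizes and ranks in the statement, but not on any competing matrix. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\begin{thmA}[\cite{Tsa}]\label{thm:A}
Let $X$ be generic of rank $r<\min\{m,n\}$. If a permutation of the entries of $X$ has rank at most $r$, then it arises from $X$, or from $X^\top$ when $m=n$, by reordering rows and columns.
\end{thmA}

A \emph{line} is a row or a column, and a \emph{cell} is a position in a matrix. We write a cell as $(a,b)$, or as the unordered pair $\{a,b\}$ of its two lines. A set of cells is thus a bipartite graph on the lines. We write $W$ for the set of lines of $X$, and $X_{ab}=z_a\cdot z_b$, where each $z_w$ has $r$ coordinates. The dot always denotes the standard bilinear form.

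\subsection{Partitions Into Rectangles}

Let $\chi(K)$ be the least integer such that the ones of every $0/1$ matrix of real rank at most $K$ can be partitioned into at most $\chi(K)$ rectangles $I\times J$. Thus $\chi(1)=1$.

\begin{thmA}\label{thm:B}
(i) $\chi(K)\le 2^{O(\sqrt K)}$ \cite{ST}. (ii) $\chi(K)\ge 2^{(\log K)^{2-o(1)}}$ for infinitely many $K$ \cite{BBGJK}. (iii) The log-rank conjecture of Lov\'asz and Saks \cite{LS} is equivalent to $\chi(K)\le 2^{(\log K)^{O(1)}}$ \cite{Yan}.
\end{thmA}

\noindent Part (ii) is Corollary 3 of \cite{BBGJK}, applied to the complement of the clique versus independent set matrix of a graph with $K-1$ vertices.

\section{The Structure of Low-Rank Fits}\label{sec:main}

\subsection{Overestimated Rank}

\subsubsection{Jigsaw Puzzles}

We allow the rearranged matrix to have any size and to omit entries.

\begin{dfn}[arrangement]
An $m'\times n'$ arrangement is an injection $\pi:[m']\times[n']\to[m]\times[n]$. We put $\pi(X)_{ij}=X_{\pi(i,j)}$. The largest rank of $\pi(X)$ over all $X$ of rank at most $r$ is denoted by $\rho_r(\pi)$.
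\end{dfn}

\noindent A generic $X$ of rank $r$ satisfies $\rank\pi(X)=\rho_r(\pi)$ for all $\pi$ at once.

\begin{dfn}[piece]
A rectangle $I\times J$ is a piece of $\pi$ if there is a map $\lambda$ from its lines to $W$ with $\pi(i,j)=\{\lambda(i),\lambda(j)\}$ for all $i\in I$, $j\in J$.
\end{dfn}

\noindent On a piece, $\pi(X)$ is a submatrix of $X$ or of $X^\top$ with its lines reordered.

\begin{dfn}[incidence matrix]
For each cell $(i,j)$ choose an ordering $(w,w')$ of the two lines of $\pi(i,j)$. The resulting incidence matrix $G$ has rows indexed by $[m']\times W$ and columns indexed by $[n']\times W$. It has a one in position $((i,w),(j,w'))$ for each cell, and zeros elsewhere.
\end{dfn}

\noindent We have $\pi(X)_{ij}=\sum_{w,w'}G_{(i,w),(j,w')}\,z_w\cdot z_{w'}$. Each coordinate of the vectors $z_w$ contributes a matrix of rank at most $\rank G$, so $\rho_r(\pi)\le r\rank G$ for every $r$. A partition into $t$ pieces gives an incidence matrix of rank at most $t$. Our first result is a converse with the same factor.

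\begin{thm}\label{thm:jigsaw}
Let $K\ge1$ be an integer and suppose $\rho_r(\pi)<(K+1)r$. After deleting at most $2(K+1)^2r+K^4$ lines, the remaining arrangement has an incidence matrix of rank at most $K$, and it can be partitioned into at most $\chi(K)$ pieces.
\end{thm}

\noindent Neither bound depends on the size of the matrices. We do not claim that the number of deleted lines is optimal. The number of pieces is optimal up to a shift by one.

\begin{thm}\label{thm:logrank}
For all $K\ge2$, $r\ge1$ and $L\ge\max\{2,r\}$ there is a permutation $\pi$ of the entries of a matrix, with $\rho_r(\pi)\le Kr$, such that at least $\chi(K-1)$ pieces are needed after any deletion of fewer than $L$ lines. It moves entries only within their columns.
\end{thm}

By Theorem \ref{thm:B}, $2^{O(\sqrt K)}$ pieces always suffice in Theorem \ref{thm:jigsaw}, and polynomially many do not. Quasi-polynomially many suffice if and only if the log-rank conjecture holds.

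\subsubsection{Less Than Twice the Rank}

For $K=1$ there is a single piece, and we can give the exact worst-case loss.

\begin{thm}\label{thm:stability}
Let $0\le s<r$, and let $\pi$ be an $m'\times n'$ arrangement with $\min\{m',n'\}>\max\{r+s,14s\}$. If $\rho_r(\pi)\le r+s$, then deleting at most $2s$ lines leaves a single piece.
\end{thm}

\noindent The case $s=0$ contains Theorem \ref{thm:A}.

\begin{remark}
Both $2s$ and the condition $s<r$ are optimal. Use the two-block model of \cite{TCYZ}: $X=[X_1,X_2]$ and $\pi(X)=[X_1,PX_2]$, where $P$ exchanges $t$ disjoint pairs of rows. Then $\rho_r(\pi)\le r+\min\{t,r\}$. No piece contains a moved row, a fixed row and a column from each block. So $2t$ lines must be deleted if there are at least $2t$ fixed rows and at least $2t$ columns in each block. At rank $2r$ the number $t$ is unbounded.
\end{remark}

\subsection{Missing and Corrupted Entries}

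\subsubsection{Common Submatrices}

Now let $Y$ be any matrix, with $N$ lines in total. The entries of a generic $X$ are distinct. For each entry of $X$ that occurs in $Y$, choose one cell $(i,j)$ of $Y$ that holds it. Call this cell \emph{matched}, and let $\pi(i,j)$ be the cell of $X$ with the same value. The next theorem locates the matched entries, even if the rank is overestimated.

\begin{thm}\label{thm:labels}
Let $X$ be generic of rank $r$. Let $R\ge r$ be an integer, $K=\lfloor R/r\rfloor$, $\gamma=K+1-R/r$ and $0<\varepsilon\le1$. For every $Y$ with $N$ lines and rank at most $R$, there are a set $B\subset W$ with $\#B\le\varepsilon N$ and lists $\Lambda(v)\subset W$ with $\#\Lambda(v)\le K$, one for each line $v$ of $Y$, with the following property. With at most $O(K^3rN/(\gamma\varepsilon))$ exceptions, each matched cell $(i,j)$ either has $\pi(i,j)$ on a line of $B$, or has
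$$\pi(i,j)=\{w,w'\}\quad\text{with } w\in\Lambda(i),\ w'\in\Lambda(j).$$
\end{thm}

For $R<2r$ each line of $Y$ receives at most one label. For $R=r$ we can also determine entries that were not matched. A \emph{common submatrix} is a submatrix of $Y$ that equals a submatrix of $X$ or $X^\top$ after its lines are reordered.

\begin{thm}\label{thm:common}
Let $X$ be generic of rank $r$ and $0<\varepsilon\le1$. For every $Y$ with $N$ lines and rank at most $r$, there are a set $B\subset W$ with $\#B\le\varepsilon N$ and common submatrices on pairwise disjoint sets of lines of $Y$, with the following property. Of the entries of $X$ that occur in $Y$ and lie on no line of $B$, all but $O(\varepsilon^{-8}rN)$ belong to these submatrices.
\end{thm}

\noindent Nothing is assumed about the pattern of the shared entries. The term $rN$ is the order of the number of parameters of $Y$.

\subsubsection{Recovery Guarantees}

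A fit that explains any fixed positive fraction of the entries contains a large part of the true matrix.

\begin{cor}\label{cor:dense}
For each $\delta\in(0,1)$ there is $c>0$ with the following property. Let $X$ be a generic $n\times n$ matrix of rank $r\le cn$. If an $n\times n$ matrix $Y$ of rank at most $r$ contains $\alpha n^2$ of the entries of $X$, with $\alpha\ge\delta$, then there is a common submatrix with at least $(\alpha-\delta)^2n^2$ entries.
\end{cor}

\noindent The factor $\alpha^2$ is optimal for $\alpha=1/k$. Split the rows and the columns into $k$ equal blocks, take general $g_1,\dots,g_k\in GL_r$, and put $Y_{ab}=(g_sz_a)\cdot(g_t^{-\top}z_b)$ on block $(s,t)$. Then $Y$ shares exactly the diagonal blocks with $X$.

Call a set $\Sigma\subset[n]\times[n]$ a \emph{$(\Delta,h)$-expander} if each line contains $\Delta$ cells of $\Sigma$, and every set $S$ of at most $n$ lines is joined to the other lines by at least $h\Delta\,\#S$ cells of $\Sigma$. For example, the full array is an $(n,1/2)$-expander.

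\begin{cor}\label{cor:expander}
For all $h,\delta\in(0,1)$ there is $C$ with the following property. Let $X$ be a generic $n\times n$ matrix of rank $r$, and let $\Sigma$ be a $(\Delta,h)$-expander with $\Delta\ge Cr$. Suppose that an $n\times n$ matrix $Y$ of rank at most $r$ contains all but a fraction $h\delta/12$ of the values $X_e$, $e\in\Sigma$. Then there is a common submatrix with at least $(1-\delta)n$ rows and $(1-\delta)n$ columns.
\end{cor}

Suppose the sampled values are given in unknown order, and an adversary who knows $X$ replaces a fraction $h\delta/24$ of them. Choose any $n\times n$ matrix of rank at most $r$ that accounts for all but this fraction of the list; $X$ is one such matrix. Corollary \ref{cor:expander} applies to every choice, and the decoder need not know $\Sigma$. The order $rn$ of the number of samples is optimal by a dimension count. Some lines must be lost, since the adversary can erase every sample of a row.

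\section{Proofs}\label{sec:proofs}

In the first three proofs, $Z=(z_az_b)$ is the matrix of rank one in scalar variables $z_w$, $w\in W$.

\subsection{Proof of Theorem \ref{thm:jigsaw}}

\begin{lem}\label{lem:small}
Suppose that the $k\times k$ submatrix $I\times J$ of $\pi(Z)$ is non-singular. Then it is non-singular for some specialization $Z_0=(c_ac_b)$ in which $W_0=\{w:c_w\ne0\}$ has at most $k$ rows and at most $k$ columns. The non-zero entries of $\pi(Z_0)$ lie on at most $2k^2$ lines, which include $I$ and $J$.
\end{lem}
\begin{proof}
Let $W_0$ index the variables of one monomial of the determinant. Setting the other variables to zero leaves a non-zero polynomial, and we choose non-zero values $c_w$ at which it does not vanish. Then $Z_0$ has at most $k^2$ non-zero entries, and $\pi$ is injective.
\end{proof}

\begin{lem}\label{lem:reduce}
If $\rho_r(\pi)<kr$, then deleting at most $2(r-1)k^2$ lines leaves an arrangement with $\rho_1<k$.
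\end{lem}
\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. We may assume $\rho_1(\pi)\ge k$. Take $I,J,Z_0$ as in Lemma \ref{lem:small}, and delete both lines through each non-zero entry of $\pi(Z_0)$. Call the result $\pi'$. It suffices to show $\rho_{r-1}(\pi')<k(r-1)$.

Otherwise some $X'$ of rank at most $r-1$ makes a submatrix $I'\times J'$ of $\pi'(X')$ of order $k(r-1)$ non-singular. Within $(I\cup I')\times(J\cup J')$, the matrix $\pi(Z_0)$ is supported on $I\times J$. So the determinant of $\pi(tZ_0+X')$ on this square has a non-zero coefficient of $t^k$. This gives $\rho_r(\pi)\ge kr$, a contradiction.
\end{proof}

\begin{lem}\label{lem:rankone}
If $\rho_1(\pi)=t$, then deleting at most $2t^2+t^4$ lines leaves an arrangement with an incidence matrix of rank at most $t$.
\end{lem}
\begin{proof}
We may assume $t\ge1$. Apply Lemma \ref{lem:small} to a non-singular submatrix $I_0\times J_0$ of order $t$. In $\pi(Z)$ substitute $z_w=c_w$ for $w\in W_0$, and keep the other variables. Write the result as $Y=Y^0+Y^1+Y^2$, graded by degree. Delete the at most $2t^2$ lines on which $Y^0$ is non-zero.

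Since $\rank Y=t$, each remaining cell satisfies $Y_{ij}=Y_{i,J_0}(Y_{I_0,J_0})^{-1}Y_{I_0,j}$. Expand at the origin. The outer factors have no constant term, and the left side is a non-zero monomial of degree at most two. Hence, with $\pi(i,j)=\{w,w'\}$,
\begin{equation}\label{eq:schur}
z_wz_{w'}=Y^1_{i,J_0}\,(Y^0_{I_0,J_0})^{-1}\,Y^1_{I_0,j}.
\end{equation}
Write $Y^1_{i,J_0}=\sum_uz_u\alpha_{iu}^\top$ and $Y^1_{I_0,j}=\sum_uz_u\beta_{ju}$, and put
$$G_{(i,u),(j,u')}=G_{ij}(u,u')=\alpha_{iu}^\top(Y^0_{I_0,J_0})^{-1}\beta_{ju'}.$$
Then $\rank G\le t$. By \eqref{eq:schur}, $G_{ij}(u,u)=0$, and for $u\ne u'$ the sum $G_{ij}(u,u')+G_{ij}(u',u)$ is one if $\{u,u'\}=\pi(i,j)$ and zero otherwise. Call $(i,j)$ \emph{bad} if the block $G_{ij}$ has an entry outside $\{0,1\}$. If no cell is bad, then $G$ is an incidence matrix.

Let $S(i)=\{u:\alpha_{iu}\ne0\}$ and $S(j)=\{u:\beta_{ju}\ne0\}$. These sets have at most $t$ elements. Each $u$ belongs to at most $t$ of them, since each occurrence uses a different cell $\{u,w_0\}$ of $X$ with $w_0\in W_0$. In a bad cell, both $G_{ij}(u,u')$ and $G_{ij}(u',u)$ are non-zero for some $u\ne u'$. Then $S(i)$ and $S(j)$ share two elements. So each line contains at most $t(t-1)/2$ bad cells.

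While there is a bad cell $(i,j)$, select it, and delete all columns $j'$ with $(i,j')$ bad and all rows $i'$ with $(i',j)$ bad. Each step deletes at most $t(t-1)$ lines. The selected cells give a non-singular diagonal submatrix of $G\circ G-G$, where $\circ$ is the entrywise product. This matrix has rank at most $t(t+1)/2+t$. So at most $t^2(t-1)(t+3)/2\le t^4$ lines are deleted.
\end{proof}

Apply Lemma \ref{lem:reduce} with $k=K+1$, and then Lemma \ref{lem:rankone}. After at most $2(K+1)^2r+K^4$ deletions we have an incidence matrix $G$ of rank at most $K$. Partition its ones into at most $\chi(K)$ non-empty rectangles. Each block $G_{ij}$ contains exactly one non-zero entry. So a rectangle uses at most one index $(i,w)$ for each $i$, and at most one index $(j,w')$ for each $j$. It therefore defines a piece, with $\lambda(i)=w$ and $\lambda(j)=w'$. These pieces partition the remaining cells. \qed

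\subsection{Proof of Theorem \ref{thm:logrank}}

Two cells $(i,j)$, $(i',j')$ with $i\ne i'$ and $j\ne j'$ form a \emph{broken pair} if
$$\pi(Z)_{ij}\,\pi(Z)_{i'j'}\ne\pi(Z)_{ij'}\,\pi(Z)_{i'j}.$$
A piece contains no broken pair.

Let $H$ be a $p\times q$ matrix of zeros and ones, of rank at most $K-1$, whose ones need $\chi(K-1)$ rectangles. Index the rows of $X$ by $[p]\times\mathbb{Z}/L$ and its columns by $[q]\times[L]$, and put
$$\pi\big((i,x),(j,y)\big)=\big((i,x+H_{ij}),(j,y)\big).$$
Then $\pi(X)=X+\tilde H\circ(X'-X)$. Here $\tilde H$ repeats each line of $H$ exactly $L$ times, and $X'$ is $X$ with the index $x$ shifted by one. The rows of $X'-X$ lie in the row space of $X$. Hence $\rho_r(\pi)\le r+(K-1)r$.

After fewer than $L$ deletions, we can select one remaining row for each $i$ and one remaining column for each $j$. A partition into pieces then induces a partition of $[p]\times[q]$ into rectangles. In such a rectangle with at least two rows, the absence of broken pairs forces $H_{ij}=H_{ij'}$. So the ones of $H$ in it form a rectangle. The same is trivially true if it has one row. Thus there are at least $\chi(K-1)$ pieces. \qed

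\subsection{Proof of Theorem \ref{thm:stability}}

\begin{lem}\label{lem:broken}
Under the hypotheses of Theorem \ref{thm:stability}, there are no $2s+1$ broken pairs on pairwise disjoint sets of lines.
\end{lem}
\begin{proof}
Suppose there are. Let $\mu_\ell$ be the product of the two entries of $\pi(Z)$ in pair $\ell$. If these come from the cells $(a,b)$ and $(c,d)$, then the only other possible factorization of $\mu_\ell$ uses $(a,d)$ and $(c,b)$. So at most one other pair of cells has product $\mu_\ell$. Call it the \emph{rival} of pair $\ell$.

Call a non-empty set $A$ of indices \emph{closed} if all its pairs have rivals, and the $2\#A$ cells of these rivals cover each line of the pairs in $A$ exactly once. No singleton is closed, because the pairs are broken. If closed sets $A,A'$ intersect, then the rivals indexed by $A\cap A'$ lie in distinct rows and columns of the pairs in $A\cap A'$. By counting, $A\cap A'$ is closed. So the minimal closed sets are disjoint and have at least two elements. Removing one index from each leaves at least $s+1$ indices that contain no closed set. Number $s+1$ of them $1,\dots,s+1$.

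Choose $r-s-1$ further cells on distinct new rows and columns, and let $\mu_{s+2},\dots,\mu_r$ be their entries in $\pi(Z)$. All the chosen cells span a square of order $r+s+1$. Put $X=Z^{(1)}+\dots+Z^{(r)}$, with independent variables in each summand. In the determinant of $\pi(X)$ on the square, consider the monomial $\prod_\ell\mu_\ell(z^{(\ell)})$. A term that produces it uses each single cell, and for each $\ell\le s+1$ it uses either pair $\ell$ or its rival. The set of indices that use a rival is empty or closed, hence empty. So the coefficient is $\pm1$, and $\rho_r(\pi)\ge r+s+1$, a contradiction.
\end{proof}

Delete the lines of a maximal family of broken pairs on disjoint lines. By Lemma \ref{lem:broken} this removes at most $4s$ rows and $4s$ columns. The remaining rectangle $I\times J$ has no broken pair, and it has at least two rows and two columns.

We check that it is a piece. Fix a cell $(i_0,j_0)$ in it, with $\pi(i_0,j_0)=(a,b)$. For $i\ne i_0$ and $j\ne j_0$, write $\pi(i,j)=(c,d)$. Since the pair is not broken and $\pi$ is injective, we have $c\ne a$, $d\ne b$ and
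$$\{\pi(i_0,j),\pi(i,j_0)\}=\{(a,d),(c,b)\}.$$
So one of $\pi(i_0,j)$, $\pi(i,j_0)$ lies in row $a$ and the other in column $b$. This holds for all such $i,j$, so the choice is the same throughout. Replacing $X$ by $X^\top$ if necessary, $\pi(i_0,j)=(a,d)$ and $\pi(i,j_0)=(c,b)$. Thus $c$ depends only on $i$ and $d$ only on $j$. We obtain $\pi(i,j)=(\lambda(i),\lambda(j))$ on $I\times J$. This finishes the case $s=0$.

Let $s\ge1$, so that $\#I,\#J\ge10s+1$. Extend $\lambda$ by majority: put $\lambda(i)=a$ if $\pi(i,j)=(a,\lambda(j))$ for more than half of the $j\in J$, and similarly for columns. Call $(i,j)$ \emph{wrong} unless $\lambda(i)$ and $\lambda(j)$ are defined and $\pi(i,j)=(\lambda(i),\lambda(j))$. It suffices to cover the wrong cells by $2s$ lines. If this is impossible, K\H{o}nig's theorem gives $2s+1$ wrong cells in distinct rows and columns.

We extend these cells one at a time to broken pairs on disjoint lines. Let $(i,j)$ be one of them, with $\pi(i,j)=(a,b)$. By symmetry, assume that $\lambda(i)$ is undefined or different from $a$. At least $\#J/2>4s+1$ columns $j_1\in J$ have $\pi(i,j_1)\ne(a,\lambda(j_1))$. At most $4s+1$ columns are in use, so we can choose an unused $j_1$ of this kind. For an unused $i_1\in I$, the pair $(i,j),(i_1,j_1)$ is broken unless $\pi(i,j_1)=(\lambda(i_1),b)$. This excludes at most one $i_1$, and $\#I>4s+2$. So the extension is always possible, contradicting Lemma \ref{lem:broken}. \qed

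\subsection{Proof of Theorem \ref{thm:labels}}

From now on we work over $\C$. For fixed sizes and ranks, only finitely many matchings and numbers of exceptions are possible. So the set of $X$ for which some $Y$ violates Theorem \ref{thm:labels} or \ref{thm:common} is constructible and defined over $\Q$. By (A4) in the Appendix, we may assume that the coordinates of all the $z_w$ are algebraically independent over $\Q$. Write $Y_{ij}=p_i\cdot p_j$ with $p_v\in\C^R$.

\begin{lem}\label{lem:fields}
Let $L_0\subset L\subset\C$ be fields with $\trdeg(L/L_0)\le D$. Suppose that the coordinates of the $z_w$, $w\in W'$, are algebraically independent over $L_0$. Then there is a set $B'\subset W'$ with $\#B'\le(K+1)D/(\gamma r)$ such that, for every $p\in\C^R$, at most $K$ lines $w\in W'\setminus B'$ have $z_w\in L(p)^r$.
\end{lem}
\begin{proof}
Consider the $(K+1)$-subsets of $W'$ whose vectors lie in $L(p)^r$ for some $p$. Let $B'$ be the union of a maximal disjoint family of them, with $q$ members. Comparing transcendence degrees over $L_0$ gives $(K+1)rq\le D+Rq$, that is, $q\le D/(\gamma r)$.
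\end{proof}

Fix an integer $M\ge K$, and put $\theta=1/M$ and $d=Mr$. Let $T$ be a random set of lines of $Y$, each included independently with probability $\theta$. We discard matched cells in several steps. Whenever a line of $X$ is put into $B$, we also discard the matched cells that come from it, without counting them as exceptions. Note that $R\le2Kr$.

\emph{Step 1: each line of $X$ concentrates on few lines of $Y$.} For $w\in W$, the matched cells that come from $w$ form a graph on the lines of $Y$. Let $H_w$ be a maximal subgraph with all degrees at most $d$. Let $h_w$ be its number of edges, and let $\xi_w$ count those with both ends in $T$. We claim that
\begin{equation}\label{eq:count}
\sum_{w\in W}\min\{\xi_w,r\}\le2R\,\#T.
\end{equation}
For each row $a$ of $X$, choose $\min\{\xi_a,r\}$ of the cells counted by $\xi_a$. Over the field generated by the vectors $z_b$ of the columns, their values $z_a\cdot z_b$ are linearly independent linear forms in the vectors $z_a$ of the rows. So they are algebraically independent. They lie in $\Q(p_t:t\in T)$, so there are at most $R\,\#T$ of them. The same argument for columns gives \eqref{eq:count}.

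Put $\mu=\E\xi_w=\theta^2h_w$. The degree bound gives $\E\xi_w^2\le\mu(1+2\theta d+\mu)\le\mu(3r+\mu)$. For $\mu>0$, the Cauchy--Schwarz inequality gives
$$\E\min\{\xi_w,r\}\ge\E\frac{r\xi_w}{r+\xi_w}\ge\frac{r\mu^2}{\E[\xi_w(r+\xi_w)]}\ge\frac{r\mu}{4r+\mu}\ge\frac{\min\{\mu,r\}}5.$$
With \eqref{eq:count} we obtain $\sum_w\min\{\theta^2h_w,r\}\le20Kr\theta N$.

Put into $B$ the at most $20K\theta N$ lines with $\theta^2h_w>r$. The other lines satisfy $\sum h_w\le20KdN$, and we discard the cells of their graphs $H_w$. Let $\Lambda_0(v)$ be the set of these other lines $w$ for which $v$ has degree $d$ in $H_w$. Then
\begin{equation}\label{eq:lists}
\sum_v\#\Lambda_0(v)\le40KN.
\end{equation}
By maximality of the $H_w$, each remaining cell $(i,j)$ has $\pi(i,j)\subset\Lambda_0(i)\cup\Lambda_0(j)$. Call it \emph{split} if $\pi(i,j)=\{w,w'\}$ with $w\in\Lambda_0(i)$ and $w'\in\Lambda_0(j)$, and fix one such assignment. Otherwise $\pi(i,j)\subset\Lambda_0(v)$ for some $v\in\{i,j\}$, and we call the cell \emph{one-sided} at $v$.

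\emph{Step 2: choice of $T$.} For each $v$ and $w\in\Lambda_0(v)$, form the group of split cells on $v$ that assign $w$ to $v$. If $w$ is a row of $X$, also form the group of cells that are one-sided at $v$ and come from $w$. There are at most $80KN$ groups. A group at $v$ \emph{succeeds} if at least $r$ of its cells have their other line in $T$.

For a group of $k$ cells, the number of such cells is binomial, and
$$k\theta\Pr[\mathrm{Bin}(k,\theta)<r]\le\sum_{l=1}^{r}l\Pr[\mathrm{Bin}(k+1,\theta)=l]\le r.$$
So the expected number of cells in groups that fail is at most $80KdN$. By Markov's inequality we can fix $T$ such that this number is $O(KdN)$, while $\#T=O(\theta N)$ and $\sum_{t\in T}\#\Lambda_0(t)=O(K\theta N)$. Discard the cells in groups that fail.

\emph{Step 3: one-sided cells.} Let $L_0$ be generated by the vectors $z_b$ of all columns of $X$, and let $L=L_0(p_t:t\in T)$. If the one-sided group of $v$ and a row $a$ succeeds, we have $r$ equations $z_a\cdot z_b=p_v\cdot p_t$ with distinct $b$ and with $t\in T$. Solving them gives $z_a\in L(p_v)^r$. Apply Lemma \ref{lem:fields} to the rows of $X$, with $D=R\,\#T$, and add $B'$ to $B$. The remaining cells that are one-sided at $v$ come from at most $K$ rows of $X$, and from columns in $\Lambda_0(v)$. By \eqref{eq:lists} there are at most $40K^2N\le40KdN$ one-sided cells in all. Discard them.

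\emph{Step 4: split cells.} Now let $L_0=\Q$, and let $L$ be generated by the $p_t$ and $z_w$ with $t\in T$ and $w\in\Lambda_0(t)$. Its transcendence degree is $O(Kr\theta N)$. If the split group of $v$ and $w$ succeeds, we have $r$ equations $z_w\cdot z_{w'}=p_v\cdot p_t$, with $t\in T$ and distinct $w'\in\Lambda_0(t)$. Hence $z_w\in L(p_v)^r$. Apply Lemma \ref{lem:fields} to $W$, and add $B'$ to $B$. Let $\Lambda(v)$ consist of the $w\notin B$ whose split group at $v$ succeeds. Then $\#\Lambda(v)\le K$, and every remaining cell has the required form.

Altogether $\#B=O(K^2N/(\gamma M))$, and there are $O(KMrN)$ exceptions. Take $M=\lceil C K^2/(\gamma\varepsilon)\rceil$ with a large absolute constant $C$. \qed

\subsection{Proof of Theorem \ref{thm:common}}

We first treat the case in which the positions are known and no label is repeated.

\begin{lem}\label{lem:labeled}
Let $\Gamma$ be a bipartite graph with at most $N$ vertices. Let $z_v\in\C^r$ have algebraically independent coordinates, and let $p_v\in\C^r\setminus\{0\}$ satisfy $p_v\cdot p_x=z_v\cdot z_x$ on every edge $vx$. Let $M\ge4$ be an integer. One can declare at most $3MrN$ edges and $16N/M$ vertices \emph{lost}, and choose $r\times r$ matrices $f_v$ with $z_v=f_vp_v$, so that for every edge $vx$ that is not lost:
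\begin{itemize}
\item[(a)] if $v$ is not lost, then $p_x=f_v^\top z_x$;
\item[(b)] if neither $v$ nor $x$ is lost, then $f_v^\top f_x$ is the identity.
\end{itemize}
\end{lem}
\begin{proof}
For a configuration $z$ of vectors in $\C^k$, let $\T(z)$ be the space of all edge vectors $(\xi_v\cdot z_x+z_v\cdot\xi_x)_{vx}$ with $\xi_v\in\C^k$. It is the image of the differential of $z\mapsto(z_v\cdot z_x)_{vx}$. Write $\T_k$ when $z$ has algebraically independent coordinates. The dimensions below do not depend on the choice of such a $z$. Appending a coordinate gives $\T_k\subset\T_{k+1}$. For an edge set $F$, let $\C^F$ be the space of vectors supported on $F$.

\emph{Step 1: cleaning.} While some non-empty $F$ has $\dim(\T_{2r}\cap\C^F)\ge\#F/M$, delete $F$ and declare its edges lost. This lowers $\dim\T_{2r}$ by at least $\#F/M$. So at most $2MrN$ edges are lost. Remove isolated vertices, giving them any $f_v$ with $z_v=f_vp_v$, and let $n_0$ vertices remain. Now
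\begin{equation}\label{eq:spread}
\dim(\T_k\cap\C^F)<\#F/M\qquad\text{for all }F\ne\emptyset,\ k\le2r.
\end{equation}
Let $F_v$ be the set of edges at $v$. Varying $\xi_v$ alone gives $\dim(\T_{2r}\cap\C^{F_v})\ge\min\{\#F_v,2r\}$. Hence every degree exceeds $2Mr$, and the image of $\C^{F_v}$ modulo $\T_k$ has dimension at least three.

A \emph{cluster} $S$ is a single vertex or the two ends of an edge. Let $\A(z)$ be the subspace of $\T(z)$ supported on the edges that meet $S$, and write $\A_k(S)$ for its generic version. It contains the $k\#S$-dimensional space obtained from $\xi$ supported on $S$. Put $e_k(S)=\dim\A_k(S)-k\#S\ge0$.

\emph{Step 2: if $k<2r$ and $e_k(S)>0$, then $e_{k+1}(S)>e_k(S)$.} In this step $z$ is a generic configuration in $\C^k$, and $y=(y_v)$ is a further generic coordinate. For $v\in S$, let $\sigma_v(y)\in\C^{F_v}$ have the entry $y_x$ on the edge $vx$. Then
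\begin{equation}\label{eq:lift}
\A(z,y)\supset\A(z)\oplus\bigoplus_{v\in S}\C\,\sigma_v(y).
\end{equation}
The sum is direct because the $\sigma_v$ depend on disjoint sets of coordinates of $y$, and each has rank at least three modulo $\A(z)$. So $e_{k+1}(S)\ge e_k(S)$. We assume equality in \eqref{eq:lift} and show that $e_k(S)=0$.

Let $a\in\A(z)$. Since $z$ is generic, $a$ extends to a holomorphic section $a(z')\in\A(z')$ near $z$. Fix $v\in S$ and $\ell\in\C^k$. Define $z(t)$ by replacing $z_x$ with $z_x+ty_x\ell$ for all $x$ on the side of $\Gamma$ opposite to $v$. The definition of $\T$ gives $\T(z(t))\subset\T(z,y)$. Hence
$$\partial(y,\ell)=\frac{d}{dt}\Big|_{t=0}a(z(t))$$
lies in the right side of \eqref{eq:lift}. It is bilinear in $(y,\ell)$. Like $\sigma_v(y)$, it depends only on the coordinates of $y$ on the side opposite to $v$. If $S$ has a second vertex $v'$, we can vary the other coordinates to get two values of $\sigma_{v'}(y)$ that are independent modulo $\A(z)+\C\sigma_v(y)$. In either case, $\partial(y,\ell)\in\A(z)+\C\sigma_v(y)$.

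Thus, modulo $\A(z)$, the linear map $\partial(\cdot,\ell)$ is proportional to $\sigma_v$ at generic points. Since $\sigma_v$ has rank at least two there, unique factorization shows that the factor is independent of $y$. It is linear in $\ell$. So there is $\xi_v\in\C^k$ with
\begin{equation}\label{eq:derivative}
\partial(y,\ell)\equiv(\xi_v\cdot\ell)\,\sigma_v(y)\pmod{\A(z)}\qquad\text{for all }y,\ell.
\end{equation}

Let $x\notin S$ be a neighbor of $v$. Take for $y$ the indicator of $x$, and take $\ell=z_x$. Then $z(t)$ scales $z_x$ by $1+t$. So $\A(z(t))$ arises from $\A(z)$ by scaling the edges at $x$ by $1+t$. The only such edge that meets $S$ is $vx$. Differentiating gives $\partial(y,\ell)\equiv a_{vx}\mathbf 1_{vx}$, where $\mathbf 1_{vx}$ is the unit vector of that edge. Also $\sigma_v(y)=\mathbf 1_{vx}$, and $\mathbf 1_{vx}\notin\A(z)$ by \eqref{eq:spread}. So \eqref{eq:derivative} gives $a_{vx}=\xi_v\cdot z_x$.

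Subtract from $a$ the vector defined by $(\xi_v)_{v\in S}$. The difference is supported on at most one edge, so it vanishes by \eqref{eq:spread}. Hence $e_k(S)=0$.

\emph{Step 3: few clusters have $e_r(S)>0$.} Take a maximal family of disjoint clusters with $e_r>0$, with $q$ members. By Step 2 they have $e_{2r}\ge r$. Add singletons to obtain a partition of the vertices into clusters. Then
$$\sum_S\dim\A_{2r}(S)\ge2rn_0+qr.$$
Let the clusters arrive at independent exponential times of rate one. Let $b_S(\tau)$ be the dimension of the subspace of $\A_{2r}(S)$ that vanishes on all edges from $S$ to other clusters that have arrived by time $\tau$. Let $b_S$ be its value when $S$ arrives. The spaces of later clusters vanish on the edges from $S$ to earlier ones. Adding the spaces in reverse order of arrival therefore gives
$$2rn_0\ge\dim\T_{2r}\ge\sum_S\big(\dim\A_{2r}(S)-b_S\big).$$

If $b_S(\tau)=b>0$, then by \eqref{eq:spread} the support of this subspace has more than $Mb$ edges. At most one lies inside $S$, and at most two lead to any other cluster. So at least $Mb/2$ clusters that have not yet arrived would lower $b_S(\tau)$ on arrival. Hence $\E b_S(\tau)\le e^{-M\tau/2}\dim\A_{2r}(S)$. Averaging over the arrival time of $S$ gives $\E b_S\le(2/M)\dim\A_{2r}(S)$. Therefore $(1-2/M)(2rn_0+qr)\le2rn_0$, and $q\le8N/M$.

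Declare the vertices of these $q$ clusters lost. By maximality, every cluster without lost vertices has $e_r(S)=0$.

\emph{Step 4: the matrices $f_v$.} Return to the given $z$ and $p$. At each vertex $v$ reserve $r$ edges and declare them lost. Let $Z_v$ and $P_v$ have as rows the vectors $z_x$ and $p_x$ at their other ends, and put $f_v=Z_v^{-1}P_v$. Then $z_v=f_vp_v$.

Statements (a) and (b) are polynomial identities in $p$ over $\Q(z)$. So we may replace $p$ by a generic point, as in (A3), of an irreducible component through $p$ of the solution set of the edge equations of the cleaned graph. With $t=\dim\T_r$, (A2) gives
$$\trdeg\Q(z,p)\ge2rn_0-t.$$
Let $S=\{v\}$ in case (a), and $S=\{v,x\}$ in case (b). Put $s=\#S$ and $L=\Q(z_u,p_u:u\notin S)$. Since $e_r(S)=0$, the values on the edges that avoid $S$ have transcendence degree $t-rs$. They lie in both $\Q(z_u:u\notin S)$ and $\Q(p_u:u\notin S)$. By (A1),
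$$\trdeg L\le2r(n_0-s)-(t-rs)=2rn_0-t-rs.$$
No reserved edge lies inside $S$, so $f_u$ has entries in $L$ for $u\in S$. Hence $\Q(z,p)=L(p_u:u\in S)$. The two bounds show that the $rs$ coordinates of these $p_u$ are algebraically independent over $L$.

In case (a), the equation of the edge reads $p_v\cdot(p_x-f_v^\top z_x)=0$. In case (b), it reads $p_v^\top(f_v^\top f_x-\mathrm{Id})p_x=0$. In both cases the coefficients lie in $L$, so they vanish.
\end{proof}

We now prove the theorem. The remaining difficulty is that several lines of $Y$ may have the same label.

Fix a positive integer $k$. Apply Theorem \ref{thm:labels} with $R=r$ and with $1/k$ in place of $\varepsilon$. After discarding $O(krN)$ cells and the cells that come from $B$, each matched cell satisfies $\pi(i,j)=\{\lambda(i),\lambda(j)\}$ for a labeling $\lambda$. Add to $B$ the at most $N/k$ labels that are used more than $k$ times. Let $\Gamma$ be the graph of the remaining cells, without isolated vertices, and put $z_v=z_{\lambda(v)}$. All $p_v$ are non-zero. A vertex and its neighbors have pairwise distinct labels, because $\pi$ is injective.

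For each label, place the vertices that carry it in distinct slots among $k$ slots, and choose one slot uniformly at random, independently for each label. Let $U$ be the set of chosen vertices. Each vertex lies in $U$ with probability $1/k$, and the labels in $U$ are distinct. Apply Lemma \ref{lem:labeled} to the graph induced on $U$, with $M=4k^3$. It gives matrices $f_v(U)$, at most $12k^3rN$ lost edges and at most $4N/k^3$ lost vertices.

Put $D=128k^8r$. Degrees below refer to $\Gamma$. A vertex $v\in U$ with $\deg v\ge D$ is \emph{spoiled} if it is lost, or if more than $\deg v/(8k^2)$ of its edges are lost. For every $U$ the number of spoiled vertices is at most
$$\frac{4N}{k^3}+\frac{24k^3rN\cdot8k^2}{D}\le\frac{6N}{k^3}.$$
Call $v$ \emph{stable} if $\deg v\ge D$ and $\Pr[v\text{ spoiled}\mid v\in U]\le1/(32k)$. At most $192N/k$ vertices of degree at least $D$ are not stable, and we add their labels to $B$. We also count as exceptions the at most $DN$ edges at vertices of degree less than $D$.

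Let $v$ be stable, and take independent samples $U,U'$ conditioned to contain $v$. The number of neighbors of $v$ in $U\cap U'$ has distribution $\mathrm{Bin}(\deg v,k^{-2})$. By Chebyshev's inequality it is at least half its mean, except with probability at most $4k^2/D\le1/(32k)$. Suppose this holds and $v$ is spoiled in neither sample. Then at least $\deg v/(4k^2)\ge r$ edges at $v$ are present and not lost in both samples. Part (a) of Lemma \ref{lem:labeled} gives $f_v(U)=f_v(U')$. So these matrices differ with probability at most $3/(32k)$. Fixing a suitable $U'$, we obtain $f_v$ with $z_v=f_vp_v$ and
$$\Pr[v\text{ spoiled or }f_v(U)\ne f_v\mid v\in U]\le\frac1{8k}.$$

Let $ij$ be an edge between stable vertices. Given $i,j\in U$, this event has probability at most $1/8$ for each of $i$ and $j$. If $f_i^\top f_j\ne\mathrm{Id}$, part (b) therefore shows that the edge is lost with probability at least $3/(4k^2)$. So there are at most $16k^5rN$ such edges, and we count them as exceptions too.

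Consider a connected component of the edges that remain. All its rows have the same matrix $f$, and all its columns have the matrix $f^{-\top}$. Hence
$$Y_{ij}=p_i\cdot p_j=z_{\lambda(i)}\cdot z_{\lambda(j)}$$
for every row $i$ and column $j$ of the component, whether or not the cell is matched. By connectedness, $\lambda$ sends its rows to rows of $X$ and its columns to columns, or the reverse. Keeping one line for each label gives a common submatrix that contains all values of the component. Different components use disjoint lines of $Y$.

We have $\#B=O(N/k)$ and $O(k^8rN)$ exceptions. Take $k=\lceil C/\varepsilon\rceil$ with a large absolute constant $C$. \qed

\subsection{Proof of Corollaries \ref{cor:dense} and \ref{cor:expander}}

For Corollary \ref{cor:dense}, apply Theorem \ref{thm:common} with $N=2n$ and $\varepsilon=\delta/4$. The lines of $B$ hold at most $\delta n^2/2$ entries. If $c$ is small, there are at most $\delta n^2/2$ further exceptions. So the common submatrices, of sizes $a_l\times b_l$, satisfy $\sum a_lb_l\ge(\alpha-\delta)n^2$. Their lines in $Y$ are disjoint, so $\sum\sqrt{a_lb_l}\le n$. Hence some $\sqrt{a_lb_l}$ is at least $(\alpha-\delta)n$.

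For Corollary \ref{cor:expander}, put $\eta=h\delta/12$ and apply Theorem \ref{thm:common} with $\varepsilon=\eta/4$. Let $W_1,\dots,W_q$ be the sets of lines of $X$ used by the common submatrices, so that $\sum\#W_l\le2n$. If $C$ is large, all but $2\eta\Delta n$ cells of $\Sigma$ have both lines in one $W_l$. So at most $4\eta n$ lines belong to no $W_l$. Consequently at most $4\eta n$ lines belong to more than one.

Remove the latter lines from all the $W_l$, and add singletons to obtain a partition of $W$. At most $6\eta\Delta n$ cells of $\Sigma$ join different classes. By expansion, the classes with at most $n$ lines have total size at most $12\eta n/h=\delta n$. So one class has at least $(2-\delta)n$ lines, and it lies in some $W_l$. The corresponding common submatrix has the required size. \qed

\appendices
\section{Transcendence Degree and Generic Points}

We use the following standard facts; see \cite{Eis,Har}. All fields are subfields of $\C$, and adjoining a vector means adjoining its coordinates.

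\begin{itemize}
\item[(A1)] Transcendence degree is additive in towers. If two fields of transcendence degree at most $a$ contain a common subfield of transcendence degree $t$, then the field they generate has transcendence degree at most $2a-t$.
\item[(A2)] Let $\varphi:\C^a\to\C^b$ be a polynomial map over $\Q$, and let $z$ have algebraically independent coordinates. The rank of the differential at $z$, the transcendence degree of $\Q(\varphi(z))$ and the dimension of the closure of the image are the same number $t$. Every irreducible component of a non-empty fiber has dimension at least $a-t$.
\item[(A3)] An irreducible variety of dimension $e$, defined over a countable algebraically closed field $F$, has a complex point $p$ with $\trdeg(F(p)/F)=e$. A polynomial over $F$ that vanishes at $p$ vanishes on the variety.
\item[(A4)] Projections of constructible sets defined over $\Q$ are constructible and defined over $\Q$. Suppose that such a set of matrices of rank at most $r$ omits the matrices $(z_a\cdot z_b)$ with algebraically independent factors. Then it lies in a proper subvariety of the variety of matrices of rank at most $r$, in which the real matrices are Zariski dense.
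\end{itemize}

\end{document}
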